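# Difference-in-Differences for Ordinal Outcomes with an Unknown Latent Distribution: Point Identification and Its Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamauchi (2020) identifies treatment effects on an ordinal outcome in the difference-in-differences (DID) design, provided that the shape of the latent distribution is known. I remove this requirement by using auxiliary untreated cells, such as earlier periods or covariate strata. When these cells vary richly enough, the effects are point identified with a completely unknown shape. With $N$ randomly varying periods or strata, the identified set has diameter $N^{-1}\exp\{\Theta(\sqrt{\log N})\}$. If the latent density is only known to be log-concave, the diameter is $N^{-3}\exp\{\Theta(\sqrt{\log N})\}$. I prove both the upper and the lower bounds. I also give a confidence set that is valid in finite samples. With $n$ respondents per cell and a log-concave density, it has nearly parametric length once $N$ grows polynomially faster than $n^{1/6}$, and this exponent cannot be lowered.

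## 1 Introduction

Survey responses are often ordered categories. Differences between such responses have no natural unit, so the usual parallel trends assumption is hard to interpret. Yamauchi (2020) instead places the trend restriction on a continuous latent response. Proposition 1 of that paper identifies the counterfactual distribution of the treated group from three assumptions: a threshold model, a location-scale family with a *known* base distribution, and distributional parallel trends.

Substantive theory rarely says whether a latent attitude is normal, logistic or something else, and the choice can determine the sign of the effect. In this paper, I keep the rest of the model and let the base distribution be unknown. There are four results.

1. Sufficiently rich auxiliary cells restore point identification (Proposition 1). With four or more categories, two periods suffice and the auxiliary cells need not satisfy any trend restriction.
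2. The main result gives the size of the identified set when there are finitely many auxiliary cells, with upper and lower bounds of the same form (Proposition 2).
3. This size determines how many cells are needed for inference at nearly the parametric rate (Proposition 3).
4. With no auxiliary data, all log-concave specifications agree up to a product of the time trend and the group imbalance (Proposition 4).

Earlier work on nonlinear DID with discrete outcomes mostly either specifies a link function (Yamauchi, 2020; Fernández-Val et al., 2024) or reports bounds. The bounds of Athey and Imbens (2006) have been extended to underreported ordered outcomes by Gutknecht and Liu (2026), who also study a point-identified threshold model. Ghanem, Kédagni and Mourifié (2023) derive bounds under copula stability, and Hounyo (2026) gives their sharp form with several pre-treatment periods. Copula stability makes each cumulative probability of the treated group a fixed function of the corresponding control probability. This generally fails in Yamauchi's model when the latent scale changes over time.

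Ordered response models with unknown error distributions have been studied under index restrictions on covariates (Klein and Sherman, 2002; Chen and Khan, 2003). I impose no such restriction. Proposition 1 rests on a classical idea, the uniqueness of solutions to Pexider's equation (Aczél, 1966), which also underlies conjoint measurement (Luce and Tukey, 1964). Proposition 2 requires a quantitative version in which the equation is observed only at random points. One step of its proof, which passes from an average error to a uniform one, is in the spirit of the self-correction argument of Blum, Luby and Rubinfeld (1993). To my knowledge, the rates are new.

Section 2 illustrates the problem. Section 3 states the assumptions and results, and Section 4 concludes. Proofs are in Appendix A.

## 2 The Role of the Latent Distribution

### 2.1 The gun control study

Yamauchi (2020) studies whether nearby mass shootings change opinions on firearm laws. The response has three categories, and the latent response is taken to be normal. Each group-period cell supplies two probabilities and has two free parameters. Every continuous, strictly increasing base distribution therefore fits the two-wave data exactly.

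### 2.2 The methodological challenge

These equally good fits give different answers. Consider the observed distributions in the numerical example of Yamauchi (2020, Appendix C). The control group moves from $(0.2,0.5,0.3)$ to $(0.2,0.4,0.4)$, and the treated group starts at $(0.3,0.5,0.2)$. Under normality, the counterfactual share of the top category is about $0.31$.

Now take a base quantile function with $Q(0.2)=0$, $Q(0.6)=1/2$, $Q(0.7)=1$ and $Q(0.8)=v>1$. By Equation (3.2) below, the counterfactual share is $1-Q^{-1}(v/2)$. Choosing $v\in\{3/2,2,3\}$ and interpolating $Q$ freely produces every share in $(0.2,0.4)$. If the observed post-treatment share is $0.3$, the effect can be anywhere between $-10$ and $10$ percentage points.

## 3 The Proposed Methodology

### 3.1 The setup

The outcome takes values in $\{0,\dots,J-1\}$, where $J\ge3$. Group $D=1$ is treated between periods $0$ and $1$. Write $Y_t(1)$ and $Y_t(0)$ for the potential outcomes, and let $Y_{dt}$ have the law of $Y_t(0)$ given $D=d$. The estimands are
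$$\zeta_j=\mathbb P(Y_1(1)=j\mid D=1)-\mathbb P(Y_{11}=j).$$

I call the four pairs $(d,t)$ the *main cells*. For any cell $c$, let $p_{c,j}=\mathbb P(Y_c<j)$ for $1\le j\le J-1$. The first term of $\zeta_j$ is observed, so identifying $\boldsymbol\zeta$ is equivalent to identifying the vector $p_{11}$.

### 3.2 Identification

Let $\mathcal F_1$ be the class of all continuous, strictly increasing distribution functions on $\mathbb R$. Let $\mathcal F_3$ be the subclass with a log-concave density. Fix $k\in\{1,3\}$; this subscript will be the exponent in the rate.

**Assumption 1 (Index model).** There are unknown cutoffs $\kappa_1<\dots<\kappa_{J-1}$, common to all cells, and latent responses $Y_c^*$ such that $Y_c<j$ exactly when $Y^*_c<\kappa_j$.

**Assumption 2 (Location-scale family with unknown shape).** In each cell, $Y_c^*\sim\mu_c+\sigma_cU$ with $\sigma_c>0$. The distribution function $F$ of $U$ is an unknown member of $\mathcal F_k$.

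**Assumption 3 (Distributional parallel trends).** The map $F_{Y^*_{d0}}\circ F^{-1}_{Y^*_{d1}}$ is the same for $d=0$ and $d=1$.

Define the standardized cutoffs $z_{c,j}=(\kappa_j-\mu_c)/\sigma_c$, so that $p_{c,j}=F(z_{c,j})$. Assumption 3 says that $(\mu_{d1}-\mu_{d0})/\sigma_{d0}$ and $\sigma_{d1}/\sigma_{d0}$ do not depend on $d$. Equivalently, for some $a_0$ and $b_0>0$,
$$z_{d1,j}=a_0+b_0z_{d0,j}\quad\text{for all }d,j.\tag{3.1}$$
It follows that
$$z_{11,j}=z_{01,1}+\frac{z_{10,j}-z_{00,1}}{z_{00,2}-z_{00,1}}\,(z_{01,2}-z_{01,1}).\tag{3.2}$$
When $F$ is known, the right side is known. This is Yamauchi's Proposition 1.

To learn about $F$, I use either of two kinds of auxiliary data, indexed by $s=1,\dots,N$.

* **Design P (periods).** Both groups are observed in further pre-treatment periods. Each period satisfies Assumptions 1 and 2, and satisfies Assumption 3 relative to period $0$. Let $x$ list the $2(J-1)$ numbers $z_{d0,j}$.
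* **Design S (strata).** Further untreated cells satisfy Assumptions 1 and 2 only. Let $x=(\kappa_1,\dots,\kappa_{J-1})$. For example, the main cells may belong to one covariate stratum and the auxiliary cells to others.

In both designs, period or stratum $s$ reveals a *profile* of probabilities
$$F(z_{si}),\qquad z_{si}=a_s+b_sx_i,\quad b_s>0.$$
None of $F$, $x$, $a_s$ and $b_s$ is known.

A *candidate model* is any choice of base distribution in $\mathcal F_k$, cutoffs and cell parameters that satisfies Assumptions 1–3 as the design requires. The identified set $\mathcal I_k$ collects the vectors $p_{11}$ of all candidates that reproduce the observed cell probabilities.

The auxiliary cells must reach the relevant parts of $F$. Fix a nonempty connected open set $\Omega\subset\mathbb R\times(0,\infty)$, over which $(a_s,b_s)$ will vary. Define the open intervals $I_i=\{a+bx_i:(a,b)\in\Omega\}$.

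**Assumption 4 (Range).** The vector $x$ has at least three distinct entries, and one of the following holds.

* (a) For some pair with $x_i\ne x_{i'}$, the intervals $I_i$ and $I_{i'}$ intersect. Every main-cell cutoff $z_{dt,j}$ lies in $\bigcup_lI_l$.
* (b) The design is P, and $a_0+b_0x_i\in I_i$ for every $i$.

Condition (b) holds if $(a_0,b_0)\in\Omega$. It also allows a post-treatment shock outside $\Omega$, because it restricts only one cutoff at a time.

**Proposition 1 (Point identification with an unknown shape).** *Suppose that Assumptions 1–3 hold with $k=1$, and allow infinitely many auxiliary cells.*

*(i) If Assumption 4 holds and the closure of the set of pairs $(a_s,b_s)$ contains $\Omega$, then $p_{11}$ and $\boldsymbol\zeta$ are point identified.*

*(ii) If $p_{11,j}$ lies outside the closure of the set of observed untreated cumulative probabilities, then it is not point identified.*

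For $J\ge4$, part (i) covers the two-period design with continuous covariates that move both location and scale. Locations, scales and trends may depend on the covariates in an unspecified way.

For $J=3$, Design S is uninformative, but one more wave can suffice. Suppose that Assumptions 1–3 hold within strata over three waves, so that each stratum has its own vector $x'$ and pre-treatment trend $(a,b)$. Part (i) remains true if the closure of the set of triples $(x',a,b)$ contains $\{x\}\times\Omega$ and Assumption 4(a) holds.

Part (ii) shows that finitely many cells cannot give point identification, apart from exact ties. To measure the remaining uncertainty, I describe a typical configuration of the auxiliary cells.

**Assumption 5 (Random variation).** For each compact subset of $\Omega$ there is $c>0$ such that, for all $s$, the law of $(a_s,b_s)$ given the earlier pairs dominates $c$ times Lebesgue measure on that subset. The true $F$ is $k$ times continuously differentiable, with positive density $f$.

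Serial dependence is allowed. Assumptions 4 and 5 concern only the true model, and candidates need not satisfy them.

**Proposition 2 (Sharp rate of identification).** *Suppose that Assumptions 1–5 hold. There are constants $c,C>0$ for which the following statements hold with probability tending to one as $N\to\infty$.*

*(i) The identified set satisfies*
$$\operatorname{diam}\mathcal I_k\le N^{-k}\exp\big(C\sqrt{\log N}\big).$$

*(ii) Suppose also that the pairs $(a_s,b_s)$ are i.i.d., with a bounded density of compact support in $\mathbb R\times(0,\infty)$. Suppose that some $p_{11,j}$ differs from every entry of $p_{00}$, $p_{01}$ and $p_{10}$. If $k=3$, suppose that $(\log f)''<0$, as for the normal and logistic laws. Then*
$$\operatorname{diam}\mathcal I_k\ge N^{-k}\exp\big(c\sqrt{\log N}\big).$$

Two comparisons help to interpret the result in Design P. Assumptions 1 and 3 alone say only that the cumulative probabilities keep their order over time, so further periods do not narrow the resulting bounds at all. Under Assumption 2, one could match the post-treatment period to the most similar earlier period, but the nearest of $N$ pairs is typically at distance $N^{-1/2}$. Proposition 2 nearly doubles this exponent, and log-concavity triples it again.

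The extra factor exceeds every power of $\log N$, and part (ii) shows that it cannot be removed. The intuition is as follows. A local change in $F$ disturbs the profiles with a cutoff nearby. Each of them can be repaired by smaller changes at its other cutoffs, which disturb further profiles. If the first change has width $e^{A}/N$, this cascade involves $\exp\{O(A^2)\}$ profiles. It dies out before running into itself when $A$ is a small multiple of $\sqrt{\log N}$.

### 3.3 Estimation

Suppose that every observed cell, including the treated group after treatment, supplies at least $n$ independent draws given the cell parameters. Dependence across cells is unrestricted, so panels are allowed. Fix $\alpha\in(0,1/2)$ and put
$$\varepsilon=\sqrt{\frac{\log\{(4N+8)/\alpha\}}{2n}}.$$
Consider all candidate models, together with all distributions for the treated outcome, whose cumulative probabilities in every observed cell are within $\varepsilon$ of the empirical ones. Let $\widehat{\mathcal C}$ be the set of effect vectors $\boldsymbol\zeta$ that they imply.

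**Proposition 3 (Inference).**

*(i) Under Assumptions 1–3, $\mathbb P(\boldsymbol\zeta\in\widehat{\mathcal C})\ge1-\alpha$ for all $n$, $N$ and cell parameters.*

*(ii) Suppose that Assumptions 1–5 hold and $n^{1/(2k)+\eta}\le N\le n$ for some $\eta>0$. Then $\operatorname{diam}\widehat{\mathcal C}\le C\sqrt{\log n/n}$ with probability tending to one as $n\to\infty$.*

*(iii) Under the conditions of Proposition 2(ii), suppose that $N\to\infty$ and $N\le n^{1/(2k)}$. Every confidence set with property (i) has diameter at least $n^{-1/2}\exp(c\sqrt{\log n})$ with probability at least $1-2\alpha-o(1)$.*

The threshold is thus $n^{1/2}$ auxiliary profiles without a shape restriction and $n^{1/6}$ under log-concavity. The condition $N\le n$ can always be met by discarding profiles. By part (i), an empty $\widehat{\mathcal C}$ rejects the model at level $\alpha$.

### 3.4 Assessing sensitivity without auxiliary cells

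Log-concavity is informative even when $N=0$. Write $y_{dt,j}=\operatorname{logit}p_{dt,j}$ and fix $j\ne j'$. Let $L$ be the affine map that sends $y_{00,j}$ to $y_{01,j}$ and $y_{00,j'}$ to $y_{01,j'}$. Then $y^\circ=L(y_{10,j})$ is the counterfactual log-odds under a logistic specification. Measure the trend and the imbalance by
$$\tau=\max_{y\in\{y_{00,j},\,y_{00,j'},\,y_{10,j}\}}|L(y)-y|,\qquad \iota=|L(y_{10,j})-L(y_{00,j})|.$$
Both are functions of observed probabilities.

**Proposition 4 (Two-period bound).** *Under Assumptions 1–3 with $k=3$,*
$$1-e^{-|y_{11,j}-y^\circ|}\le(e^{2\tau}-1)(e^{\iota}-1).$$

For small $\tau$ and $\iota$, every log-concave specification is therefore within about $2\tau\iota$ of the logistic answer on the log-odds scale.

## 4 Concluding Remarks

The shape of the latent distribution in ordinal DID can be learned from untreated cells, and Proposition 2 gives the rate at which the resulting uncertainty about the effect disappears. Some questions remain. The constants $c$ and $C$ in that proposition are not matched, and the rates are asymptotic. I have not shown that the factor $\sqrt{\log n}$ in Proposition 3(ii) is necessary. Efficient computation of $\widehat{\mathcal C}$ and an empirical application are also left for future work.

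# Appendix

## A Proofs of Propositions

Constants $c,C$ and those implicit in $O(\cdot)$ may change between lines. They may depend on the fixed features of the true model, but never on $N$ or on the candidate. "With high probability" means with probability tending to one, and $N$ is taken large in asymptotic statements.

### A.1 Lemmas

**Lemma 1 (Log-concave quantile functions).** *Let $F\in\mathcal F_3$, $Q=F^{-1}$ and $G=Q\circ\operatorname{logit}^{-1}$. Then $Q'$ is convex and $\log G'$ is $1$-Lipschitz.*

*Proof.* The function $r=f\circ Q$ is positive on $(0,1)$. Its right derivative is $(\log f)'_+\circ Q$, which is nonincreasing, so $r$ is concave (see Bobkov, 1996). Hence $Q'=1/r$ is convex.

Positivity and concavity give $-1/(1-u)\le r'(u)/r(u)\le1/u$. With $u=\operatorname{logit}^{-1}y$, we have $G'(y)=u(1-u)/r(u)$. Therefore, almost everywhere,
$$(\log G')'(y)=1-2u-u(1-u)r'(u)/r(u)\in[-u,1-u].\qquad\square$$

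For the next two lemmas, define the hexagon
$$H_r=\{\xi\in\mathbb R^3:\xi_1+\xi_2+\xi_3=0,\ \max_i|\xi_i|\le r\}.$$
Area is measured in the coordinates $(\xi_1,\xi_2)$, so $H_4$ has area $48$. For a triple of functions $\psi=(\psi_1,\psi_2,\psi_3)$, put
$$\Sigma\psi(\xi)=\sum_i\psi_i(\xi_i),\qquad\|\psi\|_1=\sum_i\int_{-5/2}^{5/2}|\psi_i|,\qquad\|\psi\|_\infty=\max_i\sup_{[-3,3]}|\psi_i|.$$
Let $\mathcal A$ be the space of triples $(\gamma y+c_i)_{i=1}^3$ with a common slope $\gamma$ and $\sum_ic_i=0$.

**Lemma 2 (Stability of Pexider's equation).** *For every integrable triple $\psi$,*
$$\min_{l\in\mathcal A}\|\psi-l\|_1\le C\int_{H_{5/2}}|\Sigma\psi|.$$

*Proof.* Let $r=5/2$. If the claim fails, there are triples $\psi^n$ with $\|\psi^n\|_1=\operatorname{dist}(\psi^n,\mathcal A)=1$ and $\int_{H_r}|\Sigma\psi^n|\to0$. Averaging over the segment $\xi_1=y$ gives, with an error tending to zero in $L^1$,
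$$\psi_1^n(y)=-\frac1{2r-|y|}\int_{|v|\le r,\ |v+y|\le r}(\psi_2^n+\psi_3^n)(v)\,dv+o(1).$$
The first term on the right is uniformly bounded and has uniformly bounded variation. The same holds for the other two coordinates. By Helly's selection theorem, a subsequence converges in $L^1$ to some $\psi$ at distance $1$ from $\mathcal A$.

This limit satisfies $\psi_1(y)+\psi_2(v)+\psi_3(-y-v)=0$ almost everywhere on $H_r$. Applying $\partial_y\partial_v$ in the sense of distributions gives $\psi_3''=0$. By symmetry, all three functions are affine. Substitution then gives $\psi\in\mathcal A$, a contradiction. $\square$

The next two lemmas use sequences $h=h_N$ and $\delta=\delta_N$ that satisfy
$$N^{-1}e^{B\sqrt{\log N}}\le h\le N^{-1/7},\qquad\delta=h^k\exp\Big(\frac{C\log N}{\log(Nh)}\Big),\tag{A.1}$$
where $B$ and $C$ are sufficiently large constants. Note that $\delta\to0$.

**Lemma 3 (Rigidity on a random sample).** *Fix $C^k$ maps $\pi_1,\pi_2,\pi_3:[-5,5]\to\mathbb R$ with positive derivatives. Let $\xi^1,\dots,\xi^N$ be independent and uniform on $H_4$. Call a triple $g$ of continuous, strictly increasing functions on $[-5,5]$ admissible if:*

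* *for each $s$, there is $\tilde\xi^s\in\mathbb R^3$ with $\max_i|\tilde\xi^s_i-\xi^s_i|\le h^k$ and $\Sigma g(\tilde\xi^s)=0$;*
* *when $k=3$, each $g_i\circ\pi_i^{-1}$ has a convex derivative.*

*With high probability, for every admissible $g$ there is $l\in\mathcal A$ with slope $\gamma>0$ and $\|g-l\|_\infty\le\gamma\delta$.*

*Proof.* Put $K=Nh$, which exceeds every power of $\log N$. A *bin* is a pair $(i,A)$, where $A=[\nu h,(\nu+1)h)$ meets $[-4,4]$ and $\nu$ is an integer. A point $\xi$ *visits* the bin if $\xi_i\in A$. Let $A^+$ be the union of $A$ and its two neighbors. There are at most $30/h<N$ bins.

*Step 1: Three properties of the sample.* The following hold with high probability.

(E1) Each bin is visited by at most $K$ sample points.

(E2) Every triple $v$ that is constant on bins and bounded by $1$ in absolute value satisfies
$$\frac1{48}\int_{H_{5/2}}|\Sigma v|\le\frac1N\sum_{s:\,\xi^s\in H_{5/2}}|\Sigma v(\xi^s)|+K^{-1/3}.$$

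(E3) Let $S$ be any nonempty set of bins inside $[-7/2,7/2]$. Let $W$ be any set of bins with $|W|\le\min\{\sqrt K|S|,1/(4h)\}$. Then some sample point has one coordinate in a bin of $S$, while its other two coordinates lie in $[-2,2]$ and in no bin of $W$.

For (E1), each bin has probability at most $h/6$. Chernoff's inequality and a union bound apply.

For (E2), round the values of $v$ to multiples of $1/N$. This changes the two sides by at most $6/N\le K^{-1/3}/2$ in total. There are at most $(2N+1)^{30N/K}$ rounded triples. By Hoeffding's inequality, each has a deviation above $K^{-1/3}/2$ with probability at most $\exp(-NK^{-2/3}/18)$. The union bound tends to zero.

For (E3), at least $|S|/3$ bins of $S$ share a coordinate. Fix a value of that coordinate in $[-7/2,7/2]$. The other two coordinates lie in $[-2,2]$ on a segment of length at least $1/2$, and $W$ removes length at most $1/4$. Each sample point thus qualifies with probability at least $|S|h/576$. There are at most $N^{(1+\sqrt K)\sigma}$ pairs $(S,W)$ with $|S|=\sigma$. The failure probability is therefore at most
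$$\sum_{\sigma\ge1}\exp\big[\sigma\{(1+\sqrt K)\log N-K/576\}\big]\to0.$$

The rest of the proof is deterministic, given (E1)–(E3).

*Step 2: Residuals.* Rescale an admissible $g$ so that $\sum_i\{g_i(3)-g_i(-3)\}=1$. Put $M=\min_{l\in\mathcal A}\|g-l\|_\infty$. By (E3), some $\xi^s$ lies in $H_2$. The constants $g_i(\tilde\xi^s_i)$ form an element of $\mathcal A$, so $M\le1$.

Call $\psi=g-l$ a *residual* if $l\in\mathcal A$ has slope at most $3$ in absolute value. A best approximation to $g$ in $\|\cdot\|_\infty$ has slope at most $1/2$ in absolute value. A best approximation in $\|\cdot\|_1$ is within $\|\cdot\|_1$-distance $30$ of it, so their slopes differ by at most $8/5$. Both therefore give residuals.

Every residual satisfies
$$|\Sigma\psi(\tilde\xi^s)|\le9h^k\quad\text{for all }s.\tag{A.2}$$
Also, for a fixed $C$ and any $u_0$, the function $\psi_i(\pi_i^{-1}(u))+C(u-u_0)^k$ is increasing if $k=1$ and has a convex derivative if $k=3$. This has two consequences.

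First, that function has at most three monotone pieces. On any interval $T$ of length $|T|\le1$, the total variation therefore obeys
$$\operatorname{TV}(\psi_i;T)\le C\big(\sup_T|\psi_i|+|T|^k\big).\tag{A.3}$$

Second, let $y_1<y_2<y<y_3<y_4$, where the four $y_q$ are at least $h$ apart and within $9h$ of $y$. Then
$$|\psi_i(y)|\le C\big(\max_q|\psi_i(y_q)|+h^k\big).\tag{A.4}$$
To see this, work in the variable $u=\pi_i(y)$, in which all $k$th divided differences of $\psi_i$ are at least $-C$. Apply Newton's interpolation formula with $k$ nodes. The interpolating polynomial at $u$ is $O(\max_q|\psi_i(y_q)|)$. The remainder is a $k$th divided difference times $\prod(u-u_q)=O(h^k)$. This product is positive for the nodes $\{y_2\}$ or $\{y_2,y_3,y_4\}$, which gives the lower bound on $\psi_i(y)$. It is negative for $\{y_3\}$ or $\{y_1,y_2,y_3\}$, which gives the upper bound.

*Step 3: A large value spreads.* I claim that every residual satisfies
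$$\|\psi\|_\infty\le\Lambda(\|\psi\|_1+h^k),\qquad\Lambda=\exp(C_2\log N/\log K).\tag{A.5}$$

Let $m\ge9h^k$. Call a bin $(i,A)$ *$m$-high* if $|\psi_i|>3m$ throughout $A^+$. Let $W(m)$ be the set of bins meeting $[-2,2]$ for which $|\psi_i|>m$ somewhere in $A^+$.

There is a constant $C_1>1$ with the following property. If $|y|\le3$ and $|\psi_i(y)|>C_1m$, then one of the four bins at offsets $\pm3,\pm7$ from the bin of $y$ is $m$-high. Otherwise their enlargements would supply four points contradicting (A.4). In particular, each bin of $W(C_1m)$ is within eight bins of an $m$-high bin. Hence
$$\text{at least }|W(C_1m)|/17\text{ bins inside }[-5/2,5/2]\text{ are }m\text{-high}.\tag{A.6}$$

If $\xi^s$ visits an $m$-high bin in coordinate $i$, then (A.2) forces $|\psi_{i'}(\tilde\xi^s_{i'})|>m$ for another coordinate $i'$. If also $|\xi^s_{i'}|\le2$, the bin of that coordinate belongs to $W(m)$. By (E3), every nonempty set $S$ of $m$-high bins inside $[-7/2,7/2]$ therefore satisfies
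$$|W(m)|>\min\{\sqrt K|S|,1/(4h)\}.\tag{A.7}$$

Put $m_q=C_1^{-q}\|\psi\|_\infty/2$ and $q_0=1+\lceil3\log N/\log K\rceil$. If $m_{q_0+1}<9h^k$, then (A.5) holds. Otherwise there is an $m_1$-high bin inside $[-7/2,7/2]$, so $W(m_1)$ is nonempty by (A.7). Since $\sqrt K/17\ge K^{1/3}$, (A.6) and (A.7) give
$$|W(m_{q+1})|\ge\min\{K^{1/3}|W(m_q)|,1/(4h)\},\qquad1\le q<q_0.$$
Thus $|W(m_{q_0})|\ge1/(4h)$. Applying (A.6) once more gives $\|\psi\|_1\ge3m_{q_0+1}/68$, which proves (A.5).

*Step 4: The average error is small.* Let $\psi$ be a residual with $\|\psi\|_\infty=M$, and let $V=\sum_i\operatorname{TV}(\psi_i;[-3,3])$. For $1\le R\le1/h$, apply (A.3) on intervals of length at most $Rh$. This gives
$$hV\le C(M/R+R^{k-1}h^k).$$

On each bin meeting $[-5/2,5/2]$, let $v_i$ equal the value of $\psi_i$ at the left endpoint. Let $v_i=0$ on the other bins. The oscillations of the $\psi_i$ over the enlargements of the former bins sum to at most $3V$. Therefore $\int_{H_{5/2}}|\Sigma\psi-\Sigma v|\le ChV$. By (E1) and (A.2), we also have
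$$\frac1N\sum_{s:\,\xi^s\in H_{5/2}}|\Sigma v(\xi^s)|\le9h^k+3hV.$$
Since $|v_i|\le M$, property (E2) yields
$$\int_{H_{5/2}}|\Sigma\psi|\le C\{(R^{-1}+K^{-1/3})M+R^{k-1}h^k\}.\tag{A.8}$$

*Step 5: Conclusion.* Let $\bar\psi$ be a residual that minimizes $\|\cdot\|_1$. Lemma 2, (A.5) and (A.8) give
$$M\le\|\bar\psi\|_\infty\le C_3\Lambda\{(R^{-1}+K^{-1/3})M+R^{k-1}h^k\},$$
where $C_3\ge1$ does not depend on $R$. Choose $R=4C_3\Lambda$. If $B^2>3C_2$, then (A.1) gives $K^{1/3}\ge R$ and $Rh\le1$ for large $N$. Hence $M\le M/2+(Rh)^k/4$, and so $M\le(Rh)^k\to0$.

Finally, the normalization gives $1\le18\gamma+6M$ for the slope $\gamma$ of the best uniform approximation. Thus $\gamma\ge1/36$ and $M\le\gamma\delta$. $\square$

**Lemma 4 (From rigidity to the counterfactual).** *Suppose that Assumptions 1–5 and (A.1) hold. There is $c>0$ such that the following holds with high probability. Every candidate whose observed untreated cumulative probabilities are within $ch^k$ of the true ones satisfies $\max_j|\tilde p_{11,j}-p_{11,j}|=O(\delta)$.*

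*Proof.* Tildes denote candidate quantities. Put $\phi=\tilde F^{-1}\circ F$, which is continuous and strictly increasing. For each candidate probability $\tilde p$, put $w=F^{-1}(\tilde p)$. The corresponding standardized cutoff of the candidate is $\phi(w)$. In observed cells, $|w-z|\le Cch^k$ whenever $z$ lies in a fixed compact set.

If $x_i<x_{i'}$, then $\tilde x_i<\tilde x_{i'}$. This holds by Assumption 1 in Design S, and by closeness of the baseline probabilities in Design P. For $x_i\ne x_{i'}$ and any index $l$, let $\lambda=(x_l-x_i)/(x_{i'}-x_i)$, and define $\tilde\lambda$ in the same way from $\tilde x$. Every profile satisfies
$$z_{sl}=(1-\lambda)z_{si}+\lambda z_{si'},\qquad\phi(w_{sl})=(1-\tilde\lambda)\phi(w_{si})+\tilde\lambda\phi(w_{si'}).\tag{A.9}$$

Say that $\phi$ is *nearly affine* on a set if $\phi=L+O(\gamma\delta)$ there, for an affine $L$ with slope $\gamma>0$.

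*Step 1: Local approximation.* Take $x_i<x_l<x_{i'}$, so that $\lambda,\tilde\lambda\in(0,1)$. Fix a point of $\Omega$, with cutoffs $z^\circ$. For $z=a+bx$, put
$$\xi=\rho^{-1}\big((1-\lambda)(z_i-z_i^\circ),\ -(z_l-z_l^\circ),\ \lambda(z_{i'}-z_{i'}^\circ)\big).$$
This is an affine bijection from pairs $(a,b)$ to the plane $\sum_q\xi_q=0$. Choose $\rho>0$ so small that $H_4$ corresponds to a subset of $\Omega$.

By Assumption 5, each conditional law of $\xi$ is a mixture with a fixed positive weight on the uniform law on $H_4$. Selecting the mixture component by independent coin tosses shows that, with high probability, the data contain an i.i.d. uniform sample whose size is a fixed fraction of $N$.

Regard the following as functions of $\xi_1,\xi_2,\xi_3$, respectively:
$$g=\big((1-\tilde\lambda)\phi(z_i),\,-\phi(z_l),\,\tilde\lambda\phi(z_{i'})\big),\qquad\pi=\big(F(z_i),\,-F(z_l),\,F(z_{i'})\big).$$
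Each $g_q\circ\pi_q^{-1}$ is a positive multiple of $\tilde F^{-1}(u)$ or of $-\tilde F^{-1}(-u)$. For small $c$, Lemma 1 and (A.9) show that $g$ is admissible. Apply Lemma 3 to the subsample, enlarging $B$ and $C$ as needed. It shows that $\phi$ is nearly affine on a fixed neighborhood of each of $z_i^\circ$, $z_l^\circ$ and $z_{i'}^\circ$.

*Step 2: Gluing.* Suppose that $\phi$ is nearly affine on two fixed bounded intervals whose interiors overlap, with approximations $L,L'$ of slopes $\gamma,\gamma'$. Then $L-L'=O((\gamma+\gamma')\delta)$ on the overlap, and hence on bounded sets. It follows that $\gamma'/\gamma=1+O(\delta)$, and that $\phi$ is nearly affine on the union.

Every index belongs to a triple as in Step 1. By compactness, $\phi$ is thus nearly affine on any fixed compact interval $I_i'\subset I_i$. Write $L_i$ and $\gamma_i$ for the approximation and its slope.

Fix three small closed discs in $\Omega$ such that no line meets all three. Choose each $I_i'$ so large that its interior contains the images of these discs and all main-cell cutoffs lying in $I_i$. Under Assumption 4(a), also require the interiors for the overlapping pair to intersect.

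*Step 3: Relating the pieces.* For $x_i\ne x_{i'}$ and any $l$, define
$$E(u,v)=L_l\big((1-\lambda)u+\lambda v\big)-(1-\tilde\lambda)L_i(u)-\tilde\lambda L_{i'}(v),$$
and let $\Gamma=\gamma_l+|1-\tilde\lambda|\gamma_i+|\tilde\lambda|\gamma_{i'}$.

With high probability, each disc contains an auxiliary pair. By (A.9), $E=O(\Gamma\delta)$ at the three resulting points $(z_{si},z_{si'})$. These points form a uniformly nondegenerate triangle, so all coefficients of the affine function $E$ are $O(\Gamma\delta)$. The coefficients of $u$ and $v$ give $\Gamma\le C\gamma_l+C\Gamma\delta$. Hence
$$\Gamma=O(\gamma_l),\qquad E=O(\gamma_l\delta)\text{ on bounded sets}.\tag{A.10}$$

*Step 4: The counterfactual.* Under Assumption 4(b), let $i,i',l$ index $z_{00,1},z_{00,2},z_{10,j}$. By (3.1), Equation (A.9) also holds in the post-treatment period. Combining it with (A.10) gives
$$\phi(w_{11,j})=L(z_{11,j})+O(\gamma\delta),\tag{A.11}$$
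where $L=L_l$ and $\gamma=\gamma_l$.

Under Assumption 4(a), let $i,i'$ be the overlapping pair. By Step 2, we may take $L_i=L_{i'}=L$, with slope $\gamma$. Setting $u=v$ in (A.10) shows that $L_l-L=O(\gamma_l\delta)$ on bounded sets, for every $l$. Hence $\phi=L+O(\gamma\delta)$ on $\bigcup_lI_l'$. Formula (3.2) is smooth near the true cutoffs and commutes with affine maps. Applying it to the candidate gives (A.11) again.

In both cases, $\phi$ is increasing and equals $L+O(\gamma\delta)$ near $z_{11,j}$. For a large constant $C'$, (A.11) therefore places $\phi(w_{11,j})$ between $\phi(z_{11,j}-C'\delta)$ and $\phi(z_{11,j}+C'\delta)$. Thus $|w_{11,j}-z_{11,j}|\le C'\delta$, and applying $F$ completes the proof. $\square$

### A.2 Proofs

**Proof of Proposition 1.** (i) Take a candidate that fits exactly, and use the notation of Lemma 4. In observed cells, $w=z$. By continuity, (A.9) extends to every $(a,b)\in\Omega$. The triple $g$ from Step 1 of that lemma then satisfies $\Sigma g=0$ on $H_4$. By Lemma 2, $\phi$ is locally affine on each $I_i$, and its slope is positive. Steps 2–4 now apply with $\delta=0$ and need no smoothness of $F$. They give $\tilde p_{11}=p_{11}$.

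For the three-wave version, the vector $\phi(a+bx')$ is an affine image of $\phi(x')$ in every stratum. Taking limits gives (A.9) on all of $\Omega$, with $\tilde x=\phi(x)$. The same argument applies.

(ii) Choose a neighborhood of $z_{11,j}$ that contains no observed standardized cutoff. Let $\phi$ be an increasing homeomorphism that moves $z_{11,j}$ and equals the identity outside this neighborhood. Replacing $F$ by $F\circ\phi^{-1}$ changes $p_{11,j}$ and leaves every observed probability unchanged. $\square$

**Proof of Proposition 2.** Part (i) is Lemma 4 with $h=N^{-1}e^{B\sqrt{\log N}}$. For part (ii), I construct a second model that fits exactly.

Delete repeated entries of $x$, and call the numbers $z_{si}$ the *points* of profile $s$. Choose $Z$ so that all points and all main-cell cutoffs lie in $[-Z+1,Z-1]$. Points of the same profile are at least some $d_0\in(0,2Z)$ apart. Each point has a bounded density, and so does each pair of points from one profile. Put $z^*=z_{11,j}$, which differs from every observed main-cell cutoff.

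Define $\theta\in(0,1)$ by $\theta^k=1-d_0^2/(4Z^2)$, and let $\vartheta=\log(1/\theta)$. Fix $c_0>0$ with $c_0^2<\vartheta/10$, and put
$$h_q=\theta^qN^{-1}e^{c_0\sqrt{\log N}},\qquad q=0,1,\dots$$

*Step 1: A tree of points.* The only node of generation $0$ is $z^*$. A node $y$ of generation $q$ carries the interval $[y-h_q,y+h_q]$. Let $B_q$ be the union of the intervals of generation $q$.

At stage $q$, every unused profile with a point in $B_q$ becomes used. One such point is its *entry point*, and its other points become nodes of generation $q+1$. The process stops with failure in either of two cases:

* a new node is within $2h_0$ of another node or of an observed main-cell cutoff (a *collision*);
* the total number of nodes exceeds $N^{1/10}$.

It stops with success when a stage creates no nodes.

I show that success has high probability. Given the history before stage $q$, the unused profiles are independent, each conditioned to avoid $B_0\cup\dots\cup B_{q-1}$. This union has length at most $2N^{1/10}h_0=o(1)$, so the conditioning at most doubles their densities.

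Let $n_q$ count the nodes created in generation $q$, with $n_q=0$ if the process stopped earlier. Then $\mathbb E[n_{q+1}\mid\text{history}]\le CNh_qn_q$. With $A=\log(CNh_0)=c_0\sqrt{\log N}+O(1)$, this gives
$$\mathbb En_q\le\exp\Big\{qA-\frac{\vartheta q(q-1)}2\Big\}\le\exp\Big\{\frac{(A+\vartheta/2)^2}{2\vartheta}\Big\}\le N^{1/20}.$$
The first bound tends to zero at $q=\lceil\log N\rceil$. By Markov's inequality, with high probability the process ends by that generation and creates at most $N^{1/10}$ nodes.

Now consider collisions at one stage. A collision with an old node or a main-cell cutoff requires two points of one profile to fall in given sets of length $O(N^{1/10}h_0)$. A collision between new nodes requires two different profiles to enter $B_q$ and to have further points within $2h_0$ of each other. The conditional probability of either event is at most
$$CN(N^{1/10}h_0)^2+CN^2(N^{1/10}h_0)^2h_0=N^{-4/5+o(1)}.$$
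Summing over $\lceil\log N\rceil$ stages proves the claim.

On success, the intervals are disjoint and avoid all observed main-cell cutoffs. Unused profiles avoid every interval. Each used profile consists of one entry point and nodes of the following generation.

*Step 2: A perturbation that is affine on every profile.* Let $\omega(y)=3Z^2+y^2$. Its tangent line at $z$ is $T_z(y)=\omega(y)-(y-z)^2$. For $y,z\in[-Z,Z]$ with $|y-z|\ge d_0$,
$$0\le T_z(y)\le\theta^k\omega(y).\tag{A.12}$$

Fix a smooth function $\chi$ with values in $[0,1]$, support in $[-1,1]$ and $\chi(0)=1$. Write $q(y)$ for the generation of node $y$, and define
$$\psi(u)=\omega(u)\sum_{\text{nodes }y}m_y\,\chi\Big(\frac{u-y}{h_{q(y)}}\Big).$$
The coefficients are chosen by generation. Set $m_{z^*}=\epsilon_0h_0^k$, for a small constant $\epsilon_0>0$. For a node $y$ in a profile with entry point $z$, set
$$m_y=\frac{\psi(z)}{\omega(z)}\cdot\frac{T_z(y)}{\omega(y)}.$$
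This is well defined. The intervals are disjoint, so $\psi(z)$ involves only one coefficient, and it belongs to the preceding generation.

At all points of that profile, $\psi$ agrees with the affine function $\psi(z)T_z(\cdot)/\omega(z)$. On unused profiles and at observed main-cell cutoffs, $\psi$ vanishes. By (A.12) and induction, $0\le m_y\le\epsilon_0h_{q(y)}^k$. Disjointness of the supports then shows that $\psi$ and its first $k$ derivatives are uniformly $O(\epsilon_0)$.

*Step 3: The second model.* Let $\phi(u)=u+\psi(u)$ and $\tilde F=F\circ\phi^{-1}$. For small $\epsilon_0$, we have $1/2\le\phi'\le2$, so $\tilde F\in\mathcal F_1$. Outside $[-Z,Z]$, $\tilde F$ equals $F$. If $k=3$, differentiating $\log\tilde f(\phi(u))=\log f(u)-\log\phi'(u)$ twice gives
$$(\log\tilde f)''(\phi(u))=(\log f)''(u)+O(\epsilon_0)\quad\text{on }[-Z,Z].$$
This is negative for small $\epsilon_0$, so $\tilde F\in\mathcal F_3$.

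Keep the cutoffs and the parameters of all four main cells. By Step 2, $\phi(a_s+b_sx_i)=\tilde a_s+\tilde b_sx_i$ for some $(\tilde a_s,\tilde b_s)$, and $\tilde b_s>0$ because $\phi$ is increasing. In either design, every such pair corresponds to permitted locations and scales. We thus have a candidate that reproduces every observed probability.

Its counterfactual probability is $F(\phi^{-1}(z^*))$. Since $\phi'\le2$,
$$z^*-\phi^{-1}(z^*)\ge\psi(z^*)/2\ge ch_0^k.$$
As $f(z^*)>0$, the two counterfactual probabilities differ by at least $cN^{-k}e^{kc_0\sqrt{\log N}}$. Reducing the constant in the exponent absorbs the leading factor. $\square$

**Proof of Proposition 3.** (i) By Massart (1990), an empirical distribution function based on $n$ independent draws has uniform error above $t$ with probability at most $2e^{-2nt^2}$. There are at most $2N+4$ observed cells. A union bound shows that the true model is retained with probability at least $1-\alpha$.

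(ii) By the same inequality, all empirical errors are at most $2\varepsilon$ with high probability. Every retained candidate is then within $3\varepsilon$ of the truth in the observed cells. Apply Lemma 4 with $ch^k=3\varepsilon$. Since $\varepsilon$ is of order $\sqrt{\log n/n}$, we have $Nh\ge N^\eta$ and $h\le N^{-1/7}$ for large $n$. Thus (A.1) holds, and $\delta\le e^{C/\eta}h^k=O(\varepsilon)$.

(iii) Condition on auxiliary parameters for which the construction in Proposition 2(ii) succeeds. The assumptions restrict only the marginal law of each cell, so the two models can be given the same joint law of the observed sample. A valid confidence set contains both effect vectors with probability at least $1-2\alpha$.

These vectors are at distance at least $N^{-k}e^{c\sqrt{\log N}}$, which is eventually decreasing in $N$. For $N\le n^{1/(2k)}$, the distance is therefore at least $n^{-1/2}e^{c'\sqrt{\log n}}$. $\square$

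**Proof of Proposition 4.** Let $G$ be as in Lemma 1, so that $z_{dt,j}=G(y_{dt,j})$. Let $\beta>0$ be the slope of $L$. On the interval spanned by $y_{00,j}$, $y_{00,j'}$ and $y_{10,j}$, we have $|L(y)-y|\le\tau$. Lemma 1 gives $e^{-\tau}\le G'(L(y))/G'(y)\le e^\tau$ there. By integration, any $y,y'$ in that interval satisfy
$$G(L(y'))-G(L(y))=\beta e^{t}\{G(y')-G(y)\}\quad\text{for some }|t|\le\tau.$$

The pair $(y_{00,j},y_{00,j'})$ gives $b_0=\beta e^{t_1}$. The pair $(y_{00,j},y_{10,j})$ gives $G(y^\circ)-G(y_{01,j})=\beta e^{t_2}(z_{10,j}-z_{00,j})$. By (3.1), $G(y_{11,j})-G(y_{01,j})=b_0(z_{10,j}-z_{00,j})$. Together these imply
$$|G(y_{11,j})-G(y^\circ)|\le(e^{2\tau}-1)\,|G(y_{01,j})-G(y^\circ)|.$$

Lemma 1 also gives, for every $v$,
$$(1-e^{-|v|})\,G'(y^\circ)\le|G(y^\circ+v)-G(y^\circ)|\le(e^{|v|}-1)\,G'(y^\circ).$$
Apply the lower bound with $v=y_{11,j}-y^\circ$ and the upper bound with $v=y_{01,j}-y^\circ$, whose absolute value is $\iota$. Dividing by $G'(y^\circ)$ proves the claim. $\square$
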